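# A short convergence proof of the PDFO method for strongly convex constrained optimisation over cloud-based networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Ling, Li and Wang introduced a primal-dual first-order (PDFO) method for agents that solve a constrained problem through a cloud center. Their main theorem states that the iterates converge to an optimal primal-dual solution when the problem is smooth, convex and strictly feasible, the local constraint sets are compact, the global objective is strongly convex, and the parameters obey explicit bounds. This paper gives a short, self-contained proof. It adds one estimate for the primal updates to one for the dual updates, and no cross term arises. The argument covers the entire original parameter range and also relaxes it. One step size bound is removed, another is nearly doubled, and the box onto which the multipliers are projected only has to contain an optimal multiplier.

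**Keywords:** distributed optimisation; PDFO; primal-dual first-order method; augmented Lagrangian; convergence analysis.

## 1 Introduction

This paper concerns a network in which $n$ agents communicate through a cloud center. Agent $i$ holds a variable $x_i\in\mathcal R^{p_i}$, a cost $f_i$ and a constraint set $\mathcal X_i$. The cloud center holds a cost $h$ and constraint functions $g_1,\dots,g_m$, all of which depend on $x\triangleq[x_1;\cdots;x_n]\in\mathcal R^p$. With $f(x)\triangleq\sum_i f_i(x_i)$, $G\triangleq[g_1;\cdots;g_m]$ and $\mathcal X\triangleq\mathcal X_1\times\cdots\times\mathcal X_n$, the task of the network is

$$\min\ f(x)+h(x),\qquad s.t.\quad x\in\mathcal X,\ \ G(x)\le0. \tag{1}$$

Such problems arise in coordinating teams of robots, where $h$ and $G$ describe requirements on relative positions (Hale and Egerstedt, 2014; Hale et al., 2015).

The alternating direction method of multipliers (ADMM) can divide this task between the agents and the cloud center, but it requires solving subproblems at every iteration (Boyd et al., 2011). The PDFO method of Xu et al. (2018) takes a single projected gradient step in each variable instead. Theorem 1 of that paper asserts convergence to an optimal primal-dual solution. Its proof uses a five-step lemma, a bound showing that the multipliers never reach their cap, and a proof by contradiction that the limit is feasible. We know of no other proof of this theorem.

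This paper proves the theorem more simply under the same assumptions: smooth convex data, strongly convex $h$, compact $\mathcal X$ and a Slater point. Two observations do the work. First, if the usual projected gradient inequality is applied to the augmented Lagrangian at the *current* multipliers, every penalty term cancels, telescopes or has a favourable sign. Second, the resulting estimate sends the primal iterates directly to the optimal point, so feasibility of the limit needs no argument. The parameter conditions that this proof requires are weaker than the original ones.

Section 2 recalls the method, states the theorem and compares the proof with earlier ones. Section 3 gives two examples that delimit the statement, and Section 4 concludes. The complete proof is in Appendices A and B.

## 2 PDFO method and its convergence

The recursion is recalled in Section 2.1 and the results are stated in Section 2.2. Section 2.3 explains what is simplified and what is borrowed.

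### 2.1 Algorithm outline

The cloud center keeps a copy $y$ of $x$, which turns equation (1) into

$$\min\ f(x)+h(y),\qquad s.t.\quad x=y,\ \ G(y)\le0,\ \ x,y\in\mathcal X. \tag{2}$$

For $w=(x,y,\mu,\nu)$ with $\mu\in\mathcal R^p$ and $\nu\in\mathcal R^m_+$, the Lagrangian and its augmented version are

$$\begin{aligned}\mathcal L_0(w)&=f(x)+h(y)+\langle\mu,x-y\rangle+\langle\nu,G(y)\rangle,\\ \mathcal L_\rho(w)&=\mathcal L_0(w)+\frac\rho2\|x-y\|^2.\end{aligned}$$

Fix positive parameters $a,b,\rho,\nu_{\max}$. Let $\mathcal D\triangleq[0,\nu_{\max}]^m$, and let $\mathcal P$ denote Euclidean projection. The PDFO iterates $w^k=(x^k,y^k,\mu^k,\nu^k)$ are given by

$$x^{k+1}=\mathcal P_{\mathcal X}\big[x^k-a\nabla_x\mathcal L_\rho(x^k,y^k,\mu^k,\nu^k)\big], \tag{3}$$

$$y^{k+1}=\mathcal P_{\mathcal X}\big[y^k-b\nabla_y\mathcal L_\rho(x^{k+1},y^k,\mu^k,\nu^k)\big], \tag{4}$$

$$\mu^{k+1}=\mu^k+\rho(x^{k+1}-y^{k+1}), \tag{5}$$

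$$\nu^{k+1}=\mathcal P_{\mathcal D}\big[\nu^k+bG(y^{k+1})\big]. \tag{6}$$

The agents compute the blocks of equation (3) in parallel, and the cloud center computes the rest. We allow any start with $x^0,y^0\in\mathcal X$, $\mu^0\in\mathcal R^p$ and $\nu^0\in\mathcal D$. This includes the original choice $\mu^0=0$, $\nu^0=0$.

### 2.2 Convergence analysis

For $0\le M\le L$, say that a function $\phi$ is of *class* $(M,L)$ if its gradient is continuous on $\mathcal X$ and, for all $u,v\in\mathcal X$,

$$\frac M2\|v-u\|^2\le\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle\le\frac L2\|v-u\|^2. \tag{7}$$

These constants add when functions are added, and they scale with nonnegative factors. Affine functions are of class $(0,0)$, and $\frac\rho2\|\cdot-z\|^2$ is of class $(\rho,\rho)$. In this notation, the assumptions of Xu et al. (2018) read as follows.

**Assumption 1:** *Some $\bar x\in\mathcal X$ satisfies $g_j(\bar x)<0$ for all $j$.*

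**Assumption 2:** *The function $f$ is of class $(0,L_f)$, and $h$ is of class $(M_h,L_h)$ with $M_h>0$.*

**Assumption 3:** *The set $\mathcal X$ is closed, convex and bounded. Each $g_j$ is of class $(0,L_{g_j})$. For some $\delta>0$, we have $\|G(u)-G(v)\|^2\le\delta\|u-v\|^2$ for all $u,v\in\mathcal X$.*

Closedness is implicit in the original paper, since $\mathcal P_{\mathcal X}$ must exist. As in that paper, an *optimal primal-dual solution* of equation (2) is a KKT point $w^*=(x^*,y^*,\mu^*,\nu^*)$. It satisfies feasibility and complementary slackness,

$$x^*=y^*\in\mathcal X,\qquad G(x^*)\le0,\qquad \nu^*\ge0,\qquad \nu_j^*g_j(x^*)=0\ \text{ for all } j, \tag{8}$$

as well as stationarity,

$$\langle\nabla_x\mathcal L_0(w^*),z-x^*\rangle\ge0,\qquad\langle\nabla_y\mathcal L_0(w^*),z-x^*\rangle\ge0\qquad\text{for all }z\in\mathcal X. \tag{9}$$

Assumption 1 and the boundedness of $\mathcal X$ are the standard conditions ensuring that such a point exists. They play no other role below.

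We use two textbook facts about projection onto a closed convex set $\mathcal C$. It is nonexpansive, and a point $u\in\mathcal C$ equals $\mathcal P_{\mathcal C}[v]$ if and only if

$$\langle v-u,z-u\rangle\le0\qquad\text{for all }z\in\mathcal C. \tag{10}$$

The only other tool is the standard projected gradient inequality (Beck and Teboulle, 2009; Beck, 2017), which we reprove in Appendix A.

**Lemma 1:** *Let $\mathcal X$ be closed and convex, let $\phi$ be of class $(M,L)$, and let $s>0$ satisfy $sL\le1$. For $u,z\in\mathcal X$, the point $u^+=\mathcal P_{\mathcal X}[u-s\nabla\phi(u)]$ satisfies*

$$2\phi(u^+)+\frac1s\|u^+-z\|^2\le2\phi(z)+\Big(\frac1s-M\Big)\|u-z\|^2.$$

Appendix B derives the convergence theorem from this inequality.

**Theorem 1:** *Let Assumptions 1–3 hold, and let*

$$a\le\frac1{L_f+\rho},\qquad b\le\frac1{\nu_{\max}\sum_{j}L_{g_j}+L_h+\rho},\qquad b<\frac{2M_h}{\delta}. \tag{11}$$

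*Suppose that some optimal primal-dual solution $w^*$ has $\nu^*\in\mathcal D$. Then the sequence $w^k$ defined by equations (3)–(6) converges to an optimal primal-dual solution $(x^*,x^*,\mu^\infty,\nu^\infty)$ of equation (2).*

The original theorem is a special case.

**Corollary 1** (Xu et al., 2018, Theorem 1)**:** *Let Assumptions 1–3 hold, and let*

$$a\le\frac1{L_f+\rho},\qquad b\le\min\Big\{\frac1{\nu_{\max}\sum_jL_{g_j}+L_h+\rho},\ \frac1{\sqrt\delta},\ \frac{M_h}\delta\Big\}. \tag{12}$$

*Suppose that, for an optimal primal-dual solution $w^*$,*

$$\begin{aligned}\nu_{\max}>\|\nu^*\|+\Big(&\|\nu^0-\nu^*\|^2+\Big(\frac ba-b\rho\Big)\|x^0-x^*\|^2\\&+(1-b^2\delta)\|y^0-y^*\|^2+\frac b\rho\|\mu^0-\mu^*\|^2\Big)^{1/2}.\end{aligned} \tag{13}$$

*Then $w^k$ converges to an optimal primal-dual solution of equation (2).*

Indeed, equation (12) implies equation (11), and equation (13) gives $0\le\nu_j^*\le\|\nu^*\|<\nu_{\max}$ for every $j$.

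**Remark 1:** The condition on $\nu_{\max}$ in Theorem 1 is also necessary, because any limit of $\nu^k$ lies in $\mathcal D$. When the optimal multipliers are unique, the limit is $w^*$ itself. Otherwise it need not be the solution named in the hypothesis, as Example 1 shows.

### 2.3 Comparisons with existing works

The closest work is the proof of Xu et al. (2018). We keep its estimate for the $\nu$ update and, with one weight changed, its Lyapunov function. Two substantial parts of that proof disappear.

The first is the treatment of cross terms. The original proof rewrites the primal updates through two auxiliary functions built from the next iterate and the next multiplier. This produces the term $\rho\langle y^{k+1}-y^k,x^*-x^{k+1}\rangle$, which is then combined with a multiplier term through the chain of identities (B13)–(B17) of that paper. A term of the same kind appears in the analysis of proximal ADMM by Banert et al. (2016). Here Lemma 1 is applied to equations (3) and (4) exactly as they are written, and the term never arises.

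The second is the analysis of the cap. To show that the limit is feasible, the original proof establishes that $\nu^k$ stays strictly below $\nu_{\max}$, which is the purpose of equation (13). A separate lemma bounds the optimal solutions. Here $y^k\to x^*$ follows at once from the decrease of the Lyapunov function. Neither bound is needed, and the cap is allowed to be active.

The new proof also settles two points that the original leaves incomplete. Its equation (B18) uses strict inequalities, although the theorem permits equality in the step size bounds. Its equations (B22)–(B24) infer convergence from the vanishing of successive differences, which is not sufficient on its own. Appendix B includes the equality cases and proves convergence of the whole sequence.

The individual ingredients are known. Estimating the augmented Lagrangian at a fixed multiplier and then adding the multiplier step is the approach of Sabach and Teboulle (2022) for linear equality constraints. The dual estimate and the threshold $2M_h/\delta$ come from the classical analysis of Uzawa's method, where the primal minimisation is exact (Arrow et al., 1958; Ciarlet, 1989). He et al. (2014) use strong convexity for a similar purpose in bilinear saddle point problems. Recentring a decreasing distance at a cluster point is the usual Fejér monotonicity argument (Opial, 1967). Our contribution is to combine these ingredients into a short proof for PDFO.

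Other related analyses concern different recursions. Xu (2017) and Xiong and Xu (2026) augment the nonlinear constraints, which PDFO does not. Bin et al. (2024) study the Arrow–Hurwicz–Uzawa iteration without the splitting $x=y$. The short proofs of Lu and Yang (2023) give ergodic rates for ADMM and related methods.

## 3 Examples

Both examples have $n=p=1$ and $f=0$, with $L_f=L_{g_j}=0$ and $M_h=L_h=1$. Neither is used in the proof.

**Example 1** (the limiting multiplier cannot be prescribed)**:** Take $\mathcal X=[-1,1]$, $h(y)=\frac12(y-1)^2$ and $g_1(y)=g_2(y)=y$. The optimal primal-dual solutions are the points $(0,0,0,\nu^*)$ with $\nu^*\ge0$ and $\nu_1^*+\nu_2^*=1$. Equation (12) does not involve $\nu_{\max}$ here, and for large $\nu_{\max}$ all these solutions satisfy equation (13). Only one of them can be the limit.

**Example 2** (the constant 2 in equation (11))**:** Given $\rho>0$, take

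$$\mathcal X=[-3,3],\quad h(y)=\tfrac12(y-1-2\rho)^2,\quad g_1(y)=\sqrt\delta\,y,\quad\delta=(2+4\rho)(1+\rho).$$

Let $a=1/\rho$, $b=1/(1+\rho)$ and $\nu_{\max}\ge b\sqrt\delta$. The point $(0,0,0,b\sqrt\delta/2)$ is optimal. All hypotheses of Theorem 1 hold except the last inequality of equation (11), since $b=(2+4\rho)M_h/\delta$. From $w^0=(-1,-1,0,0)$, substitution gives

$$\begin{aligned}w^1&=(-1,1,-2\rho,b\sqrt\delta),& w^2&=(3,-1,2\rho,0),\\ w^3&=(-3,1,-2\rho,b\sqrt\delta),& w^4&=w^2.\end{aligned}$$

The iterates therefore cycle. As $\rho$ can be arbitrarily small, no larger absolute constant can replace 2.

## 4 Conclusions

For smooth convex problems with a strongly convex global objective, the convergence theorem for PDFO follows by adding a primal estimate to a dual estimate. The proof works under the step size bounds (11) whenever the multiplier box contains an optimal multiplier, and this includes every case of the original theorem. Whether a comparably short argument can handle communication delays is left open.

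## References

Arrow, K., Hurwicz, L. and Uzawa, H. (1958) *Studies in Linear and Non-Linear Programming*, Stanford University Press.

Banert, S., Boţ, R. and Csetnek, E. (2016) 'Fixing and extending some recent results on the ADMM algorithm', arXiv:1612.05057.

Beck, A. (2017) *First-Order Methods in Optimization*, SIAM.

Beck, A. and Teboulle, M. (2009) 'A fast iterative shrinkage-thresholding algorithm for linear inverse problems', *SIAM Journal on Imaging Sciences*, Vol. 2, pp.183–202.

Bin, M., Notarnicola, I. and Parisini, T. (2024) 'Semiglobal exponential stability of the discrete-time Arrow-Hurwicz-Uzawa primal-dual algorithm for constrained optimization', *Mathematical Programming*, doi:10.1007/s10107-023-02051-2.

Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011) 'Distributed optimization and statistical learning via the alternating direction method of multipliers', *Foundations and Trends in Machine Learning*, Vol. 3, pp.1–122.

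Ciarlet, P. (1989) *Introduction to Numerical Linear Algebra and Optimisation*, Cambridge University Press.

Hale, M. and Egerstedt, M. (2014) 'Cloud-based optimization: a quasi-decentralized approach to multi-agent coordination', *Proceedings of IEEE Conference on Decision and Control*, pp.6635–6640.

Hale, M., Nedić, A. and Egerstedt, M. (2015) 'Cloud-based centralized/decentralized multi-agent optimization with communication delays', *Proceedings of IEEE Conference on Decision and Control*, pp.700–705.

He, B., You, Y. and Yuan, X. (2014) 'On the convergence of primal-dual hybrid gradient algorithm', *SIAM Journal on Imaging Sciences*, Vol. 7, pp.2526–2537.

Lu, H. and Yang, J. (2023) 'On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM', arXiv:2305.02165.

Opial, Z. (1967) 'Weak convergence of the sequence of successive approximations for nonexpansive mappings', *Bulletin of the American Mathematical Society*, Vol. 73, pp.591–597.

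Sabach, S. and Teboulle, M. (2022) 'Faster Lagrangian-based methods in convex optimization', *SIAM Journal on Optimization*, Vol. 32, pp.204–227.

Xiong, Z. and Xu, Y. (2026) 'Alternating direction method of multipliers for nonlinear constrained convex problems and applications to distributed resource allocation and constrained machine learning', arXiv:2601.06977.

Xu, W., Ling, Q., Li, Y. and Wang, M. (2018) 'Distributed constrained optimisation over cloud-based multi-agent networks', *International Journal of Sensor Networks*, Vol. 28, No. 1, pp.43–56.

Xu, Y. (2017) 'First-order methods for constrained convex programming based on linearized augmented Lagrangian function', arXiv:1711.08020.

## Appendix A: Proof of Lemma 1

Use the upper bound of equation (7) with $v=u^+$ and the lower bound with $v=z$. Since $L\le1/s$, subtraction gives

$$2\phi(u^+)-2\phi(z)\le2\langle\nabla\phi(u),u^+-z\rangle+\frac1s\|u^+-u\|^2-M\|u-z\|^2.$$

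By equation (10),

$$2\langle\nabla\phi(u),u^+-z\rangle\le\frac2s\langle u-u^+,u^+-z\rangle=\frac1s\big(\|u-z\|^2-\|u^+-z\|^2-\|u^+-u\|^2\big).$$

Adding the two inequalities proves the lemma. □

## Appendix B: Proof of Theorem 1

The theorem rests on the following decrease estimate.

**Lemma 2:** *Let Assumptions 2–3 and equation (11) hold. For any optimal primal-dual solution $w^*$ with $\nu^*\in\mathcal D$, define*

$$\begin{aligned}U^k&\triangleq\Big(\frac1a-\rho\Big)\|x^k-x^*\|^2+\Big(\frac1b-M_h\Big)\|y^k-x^*\|^2,\\ V^k&\triangleq\frac1\rho\|\mu^k-\mu^*\|^2+\frac1b\|\nu^k-\nu^*\|^2.\end{aligned}$$

*Then, for all $k\ge0$,*

$$U^{k+1}+V^{k+1}\le U^k+V^k-\rho\|x^{k+1}-y^k\|^2-(2M_h-b\delta)\|y^{k+1}-x^*\|^2. \tag{B1}$$

**Proof of Lemma 2:** We omit the superscript $k$ and write $+$ for $k+1$. Set $\ell(u,v)\triangleq\mathcal L_0(u,v,\mu,\nu)$, and define the Lagrangian gaps at the current and at the optimal multipliers by

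$$\Delta\triangleq\ell(x^+,y^+)-\ell(x^*,x^*),\qquad\Delta^*\triangleq\mathcal L_0(x^+,y^+,\mu^*,\nu^*)-\mathcal L_0(w^*).$$

*Step 1 (primal updates).* As a function of $x$, $\mathcal L_\rho$ is of class $(\rho,L_f+\rho)$. As a function of $y$, it is of class $(M_h+\rho,\ \nu_{\max}\sum_jL_{g_j}+L_h+\rho)$, because $\nu\in\mathcal D$. By equation (11), Lemma 1 applies to equations (3) and (4). With $z=x^*$ it gives

$$\begin{aligned}&2\ell(x^+,y)+\rho\|x^+-y\|^2+\frac1a\|x^+-x^*\|^2\\&\qquad\le2\ell(x^*,y)+\rho\|y-x^*\|^2+\Big(\frac1a-\rho\Big)\|x-x^*\|^2,\\[6pt]&2\ell(x^+,y^+)+\rho\|x^+-y^+\|^2+\frac1b\|y^+-x^*\|^2\\&\qquad\le2\ell(x^+,x^*)+\rho\|x^+-x^*\|^2+\Big(\frac1b-M_h-\rho\Big)\|y-x^*\|^2.\end{aligned}$$

Since $\ell(u,v)$ is a function of $u$ plus a function of $v$, we have $\ell(x^+,y)-\ell(x^*,y)=\ell(x^+,x^*)-\ell(x^*,x^*)$. The sum of the two inequalities is therefore

$$U^+\le U-2\Delta-\rho\|x^+-y^+\|^2-\rho\|x^+-y\|^2-M_h\|y^+-x^*\|^2. \tag{B2}$$

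*Step 2 (dual updates).* By the definition of $\mathcal L_0$,

$$\Delta-\Delta^*=\langle\mu-\mu^*,x^+-y^+\rangle+\langle\nu-\nu^*,G(y^+)-G(x^*)\rangle.$$

Equation (8) and $\nu^*\in\mathcal D$ give $\nu^*=\mathcal P_{\mathcal D}[\nu^*+bG(x^*)]$. Use equations (5) and (6) with the nonexpansiveness of $\mathcal P_{\mathcal D}$, then expand the squares and apply Assumption 3:

$$\begin{aligned}V^+&\le\frac1\rho\big\|\mu-\mu^*+\rho(x^+-y^+)\big\|^2+\frac1b\big\|\nu-\nu^*+b\big(G(y^+)-G(x^*)\big)\big\|^2\\&\le V+2\Delta-2\Delta^*+\rho\|x^+-y^+\|^2+b\delta\|y^+-x^*\|^2.\end{aligned} \tag{B3}$$

Finally, $\mathcal L_0(\cdot,\cdot,\mu^*,\nu^*)$ is a convex function of $x$ plus an $M_h$-strongly convex function of $y$. The lower bound of equation (7), together with stationarity (9), gives $2\Delta^*\ge M_h\|y^+-x^*\|^2$. Adding equations (B2) and (B3) now yields equation (B1). □

**Proof of Theorem 1:** By equation (11), we have $1/a\ge\rho$ and $1/b\ge L_h\ge M_h$, so $U^k\ge0$. Also $2M_h-b\delta>0$. Summing equation (B1) over $k$ shows that $y^k\to x^*$ and $x^{k+1}-y^k\to0$, and hence $x^k\to x^*$.

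Since $V^k\le U^0+V^0$, the multipliers are bounded. Thus a subsequence of $w^k$ converges to a point $w^\infty=(x^*,x^*,\mu^\infty,\nu^\infty)$ with $\nu^\infty\in\mathcal D$. As $x^*$ is feasible, only two conditions are needed for $w^\infty$ to be optimal.

*Complementary slackness.* If $g_j(x^*)<0$, then $g_j(y^{k+1})\le g_j(x^*)/2$ for all large $k$. Equation (6) then gives $\nu_j^{k+1}\le\max\{0,\ \nu_j^k+bg_j(x^*)/2\}$. Hence $\nu_j^k$ is eventually zero, and $\nu_j^\infty=0$.

*Stationarity.* Pass to the limit in equations (3) and (4) along the subsequence. The points $x^k,x^{k+1},y^k,y^{k+1}$ all tend to $x^*$, so the gradient of the penalty tends to zero and

$$x^*=\mathcal P_{\mathcal X}\big[x^*-a\nabla_x\mathcal L_0(w^\infty)\big],\qquad x^*=\mathcal P_{\mathcal X}\big[x^*-b\nabla_y\mathcal L_0(w^\infty)\big].$$

By equation (10), this is equation (9) for $w^\infty$.

Lemma 2 therefore applies with $w^\infty$ in place of $w^*$. The corresponding sequence $U^k+V^k$ is nonincreasing and tends to zero along the subsequence, so it tends to zero. In particular $(\mu^k,\nu^k)\to(\mu^\infty,\nu^\infty)$, and thus $w^k\to w^\infty$. □
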